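# Golden ratio averaging at any rational frequency and periodic super relaxation of projection contraction algorithms for pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Chu inserted a golden ratio type average with parameter $\psi>1$ into the projection contraction method, either at every step or at every second step, and proved convergence for relaxation factors $\gamma<2$. We ask how much relaxation a given frequency of averaging permits, and whether the positions of the averaged steps matter. We consider solvable variational inequalities in Hilbert spaces with pseudo-monotone, Lipschitz and sequentially weakly continuous operators. Our adaptive step-size has one additional difference quotient, which cannot be omitted, and a sufficiently small safety parameter that depends only on the relaxation factors. If the averaged steps are spread evenly with rational frequency $\sigma$, the method converges weakly on all such problems if and only if $\gamma<2\psi(\psi-\sigma)/(\psi^2-2\sigma\psi+\sigma)$. More generally, positive factors $\gamma_0,\dots,\gamma_{p-1}$ can be ordered so that their periodic use converges on all such problems if and only if $\sum\gamma_n(2-\gamma_n)>0$. Thus the mean condition known for random super relaxations is exactly the condition for a deterministic order to exist. We construct the order, obtain R-linear convergence under strong pseudo-monotonicity, and give a planar linear program on which a bad order cycles.

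**Keywords:** golden ratio; variational inequalities; projection contraction method; super relaxation; pseudo-monotone operator; weak convergence

**Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15, 90C25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. We consider the problem VI$(A,C)$ of finding $u^*\in C$ with

$$\langle Au^*,z-u^*\rangle\ge0,\quad\forall z\in C, \tag{1.1}$$

and we denote its solution set by $S$.

The projection contraction method of He [1] (see also [2,3]) needs one projection per iteration. At the current point $v_n$ it computes

$$\begin{cases}\bar u_n=P_C(v_n-\lambda_nAv_n),\qquad r_n=v_n-\bar u_n,\\ d_n=r_n-\lambda_n(Av_n-A\bar u_n),\\ q_n=\beta_nd_n,\qquad \beta_n=\langle r_n,d_n\rangle/\|d_n\|^2,\end{cases} \tag{1.2}$$

with $\beta_n=0$ if $d_n=0$, and it moves to $v_{n+1}=v_n-\gamma_nq_n$. Its analysis rests on the estimate

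$$\|v_{n+1}-u^*\|^2\le\|v_n-u^*\|^2-\gamma_n(2-\gamma_n)\|q_n\|^2,\quad u^*\in S, \tag{1.3}$$

which accounts for the customary restriction $\gamma_n\in(0,2)$.

Shehu and Iyiola [4] added inertia at every second step. Zhang and Chu [5] replaced inertia by the convex combination from Malitsky's golden ratio algorithm [6]:

$$u_{n+1}=v_n-\gamma q_n,\qquad v_{n+1}=\frac{\psi-1}{\psi}u_{n+1}+\frac1\psi v_n, \tag{1.4}$$

with step-sizes

$$\lambda_{n+1}=\min\left\{\frac{\mu\|v_n-\bar u_n\|}{\|Av_n-A\bar u_n\|},\ \xi_n\lambda_n+\tau_n\right\}. \tag{1.5}$$

Their first algorithm averages at every step. Their second averages at every other step and otherwise puts $v_{n+1}=u_{n+1}$. They proved that both converge for $\psi>1$ and $\gamma\in(0,2)$.

Eliminating $u_{n+1}$ from (1.4) shows that an averaged step is a plain step with factor $(1-1/\psi)\gamma$. Iutzeler and Hendrickx [7] made the corresponding observation for alternated inertia. Averaged steps might therefore compensate for other steps with $\gamma>2$. This suggests our question: *how large may $\gamma$ be when a fraction $\sigma$ of the steps is averaged, and does it matter which steps are chosen?* Estimate (1.3) does not settle this, because $\|q_n\|$ may be large precisely when $\gamma_n(2-\gamma_n)$ is negative.

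The closest work we know is that of Combettes and Madariaga [8], who introduced random *super relaxations*. If $\gamma_n$ is drawn independently of the past, conditional expectation replaces $\gamma_n(2-\gamma_n)$ in estimates such as (1.3) by its mean, so only the mean needs to be positive. Their argument relies on this independence.

Among deterministic results, Cegielski, Reich and Zalas [9] compose two relaxed cutters whose factors have product less than 4, and damp the composition afterwards. Santamaria [10] gives necessary and sufficient conditions for extended Douglas–Rachford splitting, with constant relaxation or with variable relaxation inside the pointwise bounds. For convex minimization, specially designed schedules with long steps are known for gradient descent [11–13] and for the relaxed proximal point method [14]. Those proofs use an objective function, which (1.1) does not have.

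We call a periodic sequence of factors *admissible* if the method converges weakly on every problem satisfying Assumption 3.1 below, with the step-size rule (3.1) and all $\mu$ below a positive bound that depends only on the sequence. Our results are as follows.

- Evenly spread averaging with rational frequency $\sigma\in[0,1]$ is admissible if and only if
$$\gamma<\gamma^*(\psi,\sigma):=\frac{2\psi(\psi-\sigma)}{\psi^2-2\sigma\psi+\sigma}. \tag{1.6}$$
- A finite list of positive factors has an admissible order if and only if $\sum\gamma_n(2-\gamma_n)>0$. There is no other restriction on the number or size of the factors above 2.
- Both statements follow from a transfer theorem. If this sum is positive and the schedule satisfies a descent inequality for convex minimization, then it is admissible. Convergence is then R-linear when $A$ is strongly pseudo-monotone.
- The order is irrelevant for periods up to four, but not in general. With the original rule (1.5), no periodic schedule containing a factor above 2 converges on all problems.

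The bound on $\mu$ comes from a compactness argument and is not explicit. We do not claim that large factors make the method faster.

Section 2 collects known facts. Section 3 proves the transfer theorem and the necessity of the sum condition. Section 4 treats intermittent averaging and arbitrary lists. Section 5 gives two counterexamples.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$.

**Definition 2.1.** *The mapping $A$ is called:*

*(a) pseudo-monotone if $\langle Av,u-v\rangle\ge0$ implies $\langle Au,u-v\rangle\ge0$ for all $u,v\in H$;*

*(b) $\eta$-strongly pseudo-monotone, where $\eta>0$, if the same premise implies $\langle Au,u-v\rangle\ge\eta\|u-v\|^2$;*

*(c) sequentially weakly continuous if $z_n\rightharpoonup z$ implies $Az_n\rightharpoonup Az$.*

**Lemma 2.1.** [15] *(i) For $x\in H$ and $z\in C$, we have $\langle x-P_Cx,z-P_Cx\rangle\le0$.*

*(ii) (Opial) Let $S\ne\emptyset$. If $\lim\|z_n-z\|$ exists for all $z\in S$ and all weak sequential cluster points of $\{z_n\}$ lie in $S$, then $\{z_n\}$ converges weakly to a point of $S$.*

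*(iii) (von Neumann) If $\Theta$ is a linear isometry of a Hilbert space, then $M^{-1}\sum_{j<M}\Theta^jx$ converges in norm to the projection of $x$ onto the fixed space of $\Theta$.*

**Lemma 2.2.** [16] *Suppose $0\le a_{n+1}\le\xi_na_n+\tau_n$, where $\xi_n\ge1$, $\tau_n\ge0$ and $\sum(\xi_n-1+\tau_n)<\infty$. Then $\{a_n\}$ converges.*

**Lemma 2.3.** [17] *For a family of pairs $(y_n,q_n)_{n\in I}$ in a Hilbert space, the following are equivalent.*

*(i) There are real numbers $h_n$ such that*

$$h_i\ge h_j+\langle q_j,y_i-y_j\rangle,\quad\forall i,j\in I. \tag{2.1}$$

*(ii) Every cycle sum $\sum_{k=1}^l\langle q_{i_k},y_{i_{k+1}}-y_{i_k}\rangle$, with distinct $i_1,\dots,i_l\in I$ and $i_{l+1}=i_1$, is nonpositive.*

*(iii) There is a proper lower semicontinuous convex function $h$ with $q_n\in\partial h(y_n)$ for all $n$.*

The next argument is standard; compare [5, Lemma 3.3].

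**Lemma 2.4.** *Let $A$ be pseudo-monotone, Lipschitz and sequentially weakly continuous. If $x_k\rightharpoonup x$, $\inf\lambda_k>0$ and $x_k-P_C(x_k-\lambda_kAx_k)\to0$, then $x\in S$.*

*Proof.* Clearly $x\in C$. We may assume $Ax\ne0$, so that $\liminf\|Ax_k\|>0$. Fix $z\in C$. By Lemma 2.1(i), $\epsilon_k=\max\{0,\langle Ax_k,x_k-z\rangle\}\to0$. The points $z_k=z+\epsilon_kAx_k/\|Ax_k\|^2$ tend to $z$ and satisfy $\langle Ax_k,z_k-x_k\rangle\ge0$. Hence $\langle Az_k,z_k-x_k\rangle\ge0$, and in the limit $\langle Az,z-x\rangle\ge0$. Replace $z$ by $x+t(z-x)$, divide by $t$ and let $t\downarrow0$. □

## 3. Projection contraction algorithm with periodic relaxation

This section reduces the convergence problem to an inequality for convex minimization. A *schedule* is a sequence of positive numbers with $\gamma_{n+p}=\gamma_n$. We write

$$\rho_n=\gamma_n-1,\qquad c_n=\gamma_n(2-\gamma_n)=1-\rho_n^2,\qquad \bar c=\frac1p\sum_{n=0}^{p-1}c_n,\qquad\Gamma=\max\{1,\gamma_0,\dots,\gamma_{p-1}\}.$$

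**Assumption 3.1.** *(a) $A$ is $L$-Lipschitz, pseudo-monotone and sequentially weakly continuous.*

*(b) $S\neq\emptyset$.*

*(c) $\xi_n\ge1$, $\tau_n\ge0$ and $\sum(\xi_n-1+\tau_n)<\infty$.*

**Algorithm 3.1.** Projection contraction algorithm with periodic relaxation.

**Step 0:** Choose a schedule, $\mu\in(0,1)$, $\lambda_0>0$ and $v_0\in H$. Put $n=0$.

**Step 1:** Compute $\bar u_n$ and $q_n$ from (1.2).

**Step 2:** Put $v_{n+1}=v_n-\gamma_nq_n$.

**Step 3:** Reading a quotient with zero denominator as $+\infty$, put

$$\lambda_{n+1}=\min\left\{\frac{\mu\|v_n-\bar u_n\|}{\|Av_n-A\bar u_n\|},\ \frac{\mu\|v_{n+1}-v_n\|}{\|Av_{n+1}-Av_n\|},\ \xi_n\lambda_n+\tau_n\right\}. \tag{3.1}$$

**Step 4:** Increase $n$ by one and return to Step 1.

**Remark 3.1.** *The second quotient costs no extra evaluation of $A$, because the next iteration needs $Av_{n+1}$ anyway. Since $\lambda_n\ge\min\{\lambda_0,\mu/L\}$, Lemma 2.2 gives $\lambda_n\to\lambda>0$. Constant step-sizes $\lambda_0\le\mu/L$ are included by taking $\xi_n=1$ and $\tau_n=0$.*

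**Definition 3.1.** *A schedule is admissible if there is $\mu_0\in(0,1)$ with the following property. For all $\mu\in(0,\mu_0]$, all $H,C,A,\{\xi_n\},\{\tau_n\}$ satisfying Assumption 3.1, and all $v_0,\lambda_0$, the sequence $\{v_n\}$ converges weakly to a point of $S$.*

Discarding initial iterations shows that admissibility is invariant under shifts of the schedule.

**Lemma 3.1.** *Let Assumption 3.1 hold and $\mu<\nu\le1/2$. For all large $n$, (1.3) holds and*

$$\|q_n-r_n\|\le\|d_n-r_n\|\le\nu\|r_n\|\le2\nu\|q_n\|, \tag{3.2}$$

$$\lambda\|Av_{n+1}-Av_n\|\le\nu\Gamma\|q_n\|,\qquad|\lambda/\lambda_n-1|\le\nu. \tag{3.3}$$

*Proof.* The vector $q_n$ is the point of $\mathbb Rd_n$ nearest to $r_n$. Together with (3.1) and $\lambda_n\to\lambda>0$, this gives (3.2) and (3.3). In particular, $\beta_n\ge0$. By Lemma 2.1(i) and pseudo-monotonicity,

$$\langle d_n,\bar u_n-u^*\rangle\ge\lambda_n\langle A\bar u_n,\bar u_n-u^*\rangle\ge0. \tag{3.4}$$

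Thus $\langle q_n,v_n-u^*\rangle\ge\langle q_n,r_n\rangle=\|q_n\|^2$, and expanding $\|v_{n+1}-u^*\|^2$ gives (1.3). □

When $\mu$ is small, $A$ is almost constant over a bounded number of iterations. The following model describes such a stretch.

**Definition 3.2.** *A chain is a family $(q_n)$ of vectors in a Hilbert space, indexed by an interval of integers, such that the conditions of Lemma 2.3 hold for the points $y_n$ defined up to translation by*

$$y_n-y_{n+1}=\rho_nq_n+q_{n+1}. \tag{3.5}$$

*For any numbers $h_n$ satisfying (2.1), put $V_n(W)=2h_n+W\|q_n\|^2$. The schedule is descending if there are $W\ge0$ and $\kappa>0$ such that every chain on $\{0,\dots,p\}$ satisfies*

$$V_0(W)\ge V_p(W+\kappa). \tag{3.6}$$

Chains are the residual sequences of the relaxed proximal point method. Indeed, $x_n=y_n+q_n$ satisfies $y_n=\operatorname{prox}_h(x_n)$ and $x_{n+1}=x_n-\gamma_nq_n$. For $i<j$, we have

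$$y_i-y_j=\sum_{n=i}^{j-1}\gamma_nq_n-q_i+q_j,\qquad\langle q_i-q_j,y_i-y_j\rangle\ge0. \tag{3.7}$$

In particular, $q_{n+1}$ lies in the ball having the segment $[q_n,-\rho_nq_n]$ as a diameter. Therefore

$$\|q_{n+1}\|\le\max\{1,\rho_n\}\|q_n\|. \tag{3.8}$$

**Lemma 3.2.** *For a descending schedule there is $K\ge1$ with the following property. Given a chain on $\{0,\dots,N\}$ with $N=Mp$, put $T_j=\sum_{n=N-jp}^N\|q_n\|^2$. Then*

$$T_j\le T_M\prod_{i=j+1}^M\Big(1-\frac1{Ki}\Big),\quad0\le j\le M.$$

*For fixed $j$, the product tends to zero as $M\to\infty$.*

*Proof.* Let $j\ge1$ and $m=N-jp$. Summing (3.6) over $j$ periods and using (2.1) and (3.7), we get

$$\kappa\sum_{l=0}^j\|q_{m+lp}\|^2\le2\langle q_m,y_m-y_N\rangle+(W+\kappa)\|q_m\|^2\le\big(2\Gamma\sqrt{jp+1}+W+\kappa\big)\|q_m\|\sqrt{T_j}.$$

By (3.8), the left side is at least $\kappa T_j/(p\Gamma^{2p})$. Hence $T_j\le Kj\|q_m\|^2\le Kj(T_j-T_{j-1})$, where $K\ge1$ depends only on the schedule. Iterating this inequality proves the claim. □

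The next lemma replaces the independence used for random relaxations. It works with Gram matrices, as in performance estimation [18], and averages them over time shifts in the manner of Krylov and Bogolyubov.

**Lemma 3.3.** *Let the schedule be descending with $\bar c>0$. There are $B,\epsilon>0$ and a positive multiple $N$ of $p$ with the following property. Let $q_0,\dots,q_N$ be any vectors, define $y_n$ by (3.5), and put $T=\sum_{n=0}^N\|q_n\|^2$. If all cycle sums are at most $\epsilon T$, then*

$$\sum_{n=0}^{N-1}c_n\|q_n\|^2+B\|q_0\|^2-B\|q_N\|^2\ge\frac{\bar c}8T. \tag{3.9}$$

*Proof.* We first show that there is an integer $B\ge1$ such that every chain on $\{0,\dots,N\}$, with $N=Mp$ and $M\ge B$, satisfies

$$\sum_{n=0}^{N-1}c_n\|q_n\|^2+B\|q_0\|^2\ge\frac{\bar c}2T. \tag{3.10}$$

Otherwise, for every $l$ there is a chain $(q^l_n)$ on $\{0,\dots,N_l\}$, with $N_l\ge lp$ and $T=1$, that violates (3.10) for $B=l$. Then $\|q_0^l\|\to0$. By (3.8) and Lemma 3.2,

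$$\|q^l_k\|\to0\quad\text{and}\quad\|q^l_{N_l-k}\|\to0\quad\text{for each fixed }k\ge0. \tag{3.11}$$

*A stationary limit.* Extend $q^l_n$ by zero to all $n\in\mathbb Z$. Regard $Q_i^l=(q^l_{i+jp})_{j\in\mathbb Z}$ as a vector in the $\ell^2$ sum of copies of the underlying space. These vectors have norm at most 1. Along a subsequence, all inner products $\langle Q^l_i,Q^l_k\rangle$ converge. The limiting kernel is positive semidefinite and invariant under a shift of both indices by $p$. It is therefore the Gram kernel of vectors $(Q_i)_{i\in\mathbb Z}$, and $\Theta Q_i=Q_{i+p}$ defines a unitary operator on their closed span. Moreover,

$$\sum_{i=0}^{p-1}\|Q_i\|^2=1,\qquad\sum_{i=0}^{p-1}c_i\|Q_i\|^2\le\frac{\bar c}2. \tag{3.12}$$

A fixed cycle sum of $(Q_i^l)$ is the total of the cycle sums of $(q_n^l)$ over all translates of that cycle by multiples of $p$. Translates contained in $[0,N_l]$ give nonpositive terms. Translates lying entirely on one side of this interval give zero. The remaining translates are bounded in number, and their terms tend to zero by (3.7) and (3.11). Hence $(Q_i)$ is a chain. Let $Y_i$ be its points (3.5).

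*Removing the drift.* Put $G=\sum_{i=0}^{p-1}\gamma_i$. Let $s$ be the projection of $G^{-1}\sum_{i=0}^{p-1}\gamma_iQ_i$ onto the fixed space of $\Theta$. By (3.7) and Lemma 2.1(iii),

$$M^{-1}(Y_i-Y_{j+Mp})\to Gs\quad(M\to\infty) \tag{3.13}$$

for all $i,j$. Divide $\langle Q_i-Q_{j+Mp},Y_i-Y_{j+Mp}\rangle\ge0$ by $M$. The vectors $Q_n$ are bounded and $\langle Q_{j+Mp},s\rangle=\langle Q_j,s\rangle$, so the limit gives $\langle Q_i-Q_j,s\rangle\ge0$. Since $i$ and $j$ are arbitrary, $\langle Q_i,s\rangle$ is constant. By the definition of $s$, its value is $\|s\|^2$.

Thus every $Q_i'=Q_i-s$ is orthogonal to $s$. The corresponding points $Y_i'$ may be chosen to differ from $Y_i$ by multiples of $s$. Consequently $(Q'_i)$ has the same cycle sums as $(Q_i)$, so it is a chain. Its norms are $p$-periodic, and $\|Y_0'-Y'_{Mp}\|=o(M)$ by (3.13). Summing (3.6) and using (2.1), we obtain

$$\kappa M\|Q_0'\|^2\le2\langle Q_0',Y_0'-Y'_{Mp}\rangle=o(M).$$

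Hence $Q_0'=0$, and (3.8) gives $Q_i=s$ for all $i\ge0$. The second sum in (3.12) then equals $\bar c$, which is a contradiction. This proves (3.10).

*Approximate chains.* By Lemma 3.2, we can fix $M\ge B$ so that $B\|q_N\|^2\le\bar cT/4$ for all chains on $\{0,\dots,N\}$, where $N=Mp$. These chains satisfy (3.9) with $\bar c/4$ in place of $\bar c/8$. If no $\epsilon$ had the asserted property, there would be families with $T=1$ that violate (3.9) and whose cycle sums are at most $1/l$. Their Gram matrices have fixed size, so a subsequence converges. The limit is the Gram matrix of a chain with $T=1$ for which the left side of (3.9) is at most $\bar c/8$. This is impossible. □

**Theorem 3.1.** *Every descending schedule with $\bar c>0$ is admissible.*

*Proof.* Take $B,\epsilon,N$ from Lemma 3.3, and let $\mu<\nu\le1/2$. Let $m$ be a large multiple of $p$, and put $T=\sum_{n=m}^{m+N}\|q_n\|^2$. For $m\le n\le m+N$, define

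$$y_n=v_n-q_n,\qquad g_n=\frac{\lambda}{\lambda_n}r_n-\lambda(Av_n-Av_m).$$

The points $y_n$ satisfy (3.5). By Lemma 2.1(i),

$$\langle g_j-\lambda Av_m,\bar u_i-\bar u_j\rangle\le0.$$

The terms containing $Av_m$ cancel around a cycle, so the pairs $(\bar u_n,g_n)$ have nonpositive cycle sums. Lemma 3.1 and (3.5) give

$$\|y_n-\bar u_n\|\le2\nu\sqrt T,\qquad\|g_n-q_n\|\le(4+N\Gamma)\nu\sqrt T,\qquad\|y_i-y_j\|\le(N+1)\Gamma\sqrt T.$$

Hence all cycle sums of $(y_n,q_n)$ are at most $K_1\nu T$, where $K_1$ depends only on $N$ and $\Gamma$.

Choose $\nu=\min\{1/2,\epsilon/K_1\}$ and $\mu_0=\nu/2$. These numbers depend only on the schedule. Let $\mu\le\mu_0$ and $u^*\in S$, and put $E_m=\|v_m-u^*\|^2+B\|q_m\|^2$. By (1.3) and (3.9),

$$E_{m+N}\le E_m-\frac{\bar c}8\sum_{n=m}^{m+N}\|q_n\|^2 \tag{3.14}$$

for all large multiples $m$ of $p$. Thus $\sum\|q_n\|^2<\infty$. By (1.3) and Lemma 2.2, $\lim\|v_n-u^*\|$ exists. By (3.2), $r_n\to0$. Lemmas 2.4 and 2.1(ii) complete the proof. □

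**Theorem 3.2.** *Let the schedule and $\mu_0$ be as in Theorem 3.1 and its proof. Suppose that $\mu\le\mu_0$, Assumption 3.1 holds and $A$ is $\eta$-strongly pseudo-monotone. Then $\{v_n\}$ converges R-linearly to the unique solution $u^*$.*

*Proof.* From (3.4) and (3.2), we get $\lambda_n\eta\|\bar u_n-u^*\|\le\|d_n\|\le3\|q_n\|$ for large $n$. Hence $\|v_n-u^*\|\le K_2\|q_n\|$ for some constant $K_2$, and $E_m\le(K_2^2+B)\|q_m\|^2$. Now (3.14) gives

$$E_{m+N}\le\Big(1-\frac{\bar c}{8(K_2^2+B)}\Big)E_m,\qquad\|q_n\|^2\le\frac{8E_m}{\bar c}\quad(m\le n\le m+N).$$

So $\|q_n\|$, and with it $\|v_n-u^*\|$, tends to zero R-linearly. □

For the converse, identify $\mathbb R^2$ with $\mathbb C$ and take

$$C=\mathbb C,\qquad Ax=\mathrm i\,\Phi(x)x\ \ (x\ne0),\qquad A0=0, \tag{3.15}$$

where $\Phi>0$. Both $\langle Ax,z-x\rangle$ and $\langle Az,z-x\rangle$ are positive multiples of $\langle\mathrm ix,z\rangle$. Thus $A$ is pseudo-monotone, and $S=\{0\}$.

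Suppose $\lambda_n=1$ and put $t_n=\Phi(v_n)$. Then $q_n$ is the projection of $\mathrm it_nv_n$ onto $\mathbb R\,\mathrm i\bar u_n$, which gives

$$\bar u_n=(1-\mathrm it_n)v_n,\qquad q_n=\frac{\mathrm it_n}{1+\mathrm it_n}v_n,\qquad v_{n+1}=\frac{1-\mathrm i\rho_nt_n}{1+\mathrm it_n}v_n. \tag{3.16}$$

**Theorem 3.3.** *If $\bar c\le0$, then for every $\mu\in(0,1)$ there are data in $\mathbb R^2$ satisfying Assumption 3.1 for which Algorithm 3.1 does not converge to a solution.*

*Proof.* Take $v_0=\lambda_0=\xi_n=1$ and $\tau_n=0$. Then $\lambda_n\equiv1$ whenever $L\le\mu$. If all $\gamma_n$ equal 2, take $\Phi\equiv\mu$ in (3.15). By (3.16), $|v_n|\equiv1$.

Otherwise some $c_k$ is negative. Put $b_n=1+\delta$ for $n\equiv k\pmod p$ and $b_n=1$ for all other $n$, where $\delta=\mu\min_j\gamma_j/4$. Then $\sum_{n=0}^{p-1}c_nb_n^2<0$. Let $t_n=\varepsilon b_n$. The last map in (3.16) turns $v_n$ clockwise through

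$$\omega_n=\arctan t_n+\arctan(\rho_nt_n)=\gamma_nb_n\varepsilon+O(\varepsilon^3).$$

There are arbitrarily small $\varepsilon>0$ for which $2\pi$ is an integer multiple of $\Omega=\sum_{n=0}^{p-1}\omega_n$. For such an $\varepsilon$, let $F$ be the $\Omega$-periodic piecewise linear interpolant of the values $F(-\sum_{j=0}^{n-1}\omega_j)=t_n$. Put $\Phi(x)=F(\arg x)$. For small $\varepsilon$, we have $\omega_n\ge\varepsilon\min_j\gamma_j/2$, and so

$$L\le\max F+\operatorname{Lip}F\le(1+\delta)\varepsilon+\mu/2\le\mu.$$

By induction, the algorithm follows (3.16) with these $t_n$. Each period multiplies $|v_n|^2$ by

$$\prod_{n=0}^{p-1}\frac{1+\rho_n^2t_n^2}{1+t_n^2}=1-\varepsilon^2\sum_{n=0}^{p-1}c_nb_n^2+O(\varepsilon^4),$$

which exceeds 1 for small $\varepsilon$. Hence $|v_n|\to\infty$. □

## 4. Intermittent extrapolation projection contraction algorithm based on the golden ratio

We now spread the averaged steps evenly and verify (3.6). The same lemmas then allow us to order an arbitrary list of factors.

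**Algorithm 4.1.** Golden ratio averaging with frequency $\sigma$.

**Step 0:** Choose $\psi>1$, $\gamma>0$, a rational $\sigma\in[0,1]$, $\mu\in(0,1)$, $\lambda_0>0$ and $v_0\in H$. Put $n=0$.

**Step 1:** Compute $q_n$ from (1.2), and put $u_{n+1}=v_n-\gamma q_n$.

**Step 2:** Put

$$v_{n+1}=\begin{cases}\frac{\psi-1}\psi u_{n+1}+\frac1\psi v_n,&\lfloor(n+1)\sigma\rfloor>\lfloor n\sigma\rfloor,\\ u_{n+1},&\text{otherwise}.\end{cases}$$

**Step 3:** Compute $\lambda_{n+1}$ from (3.1), increase $n$ by one and return to Step 1.

**Remark 4.1.** *This is Algorithm 3.1 with the factor $(1-1/\psi)\gamma$ at averaged steps and $\gamma$ elsewhere. Apart from indexing and the extra quotient in (3.1), the cases $\sigma=1$ and $\sigma=1/2$ are the two algorithms of [5].*

The following three lemmas hold for every chain. As in [13], we obtain an inequality for a long schedule by joining inequalities for shorter pieces. We use freely that $V_n(W)$ is nondecreasing in $W$.

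**Lemma 4.1.** *(i) If $z>0$, then $V_n(\rho_n^2/z)\ge V_{n+1}(2-z)$.*

*(ii) If $\gamma_n\ge2$ and $W\ge1$, then $V_n(\rho_n^2W)\ge V_{n+1}(W)$.*

*(iii) If $\gamma_n<2$, $\alpha\ge0$ and $\ell\ge\max\{|\rho_n|\alpha,\ \alpha-\gamma_n^2\}$, then $V_n(\rho_n^2+\ell)\ge V_{n+1}(1+\alpha)$.*

*Proof.* Write $\rho=\rho_n$. By (2.1) and (3.5),

$$V_n(W)-V_{n+1}(W')\ge W\|q_n\|^2+2\rho\langle q_n,q_{n+1}\rangle+(2-W')\|q_{n+1}\|^2. \tag{4.1}$$

In case (i), the right side is a square. Part (ii) follows from (i) with $z=1$, together with (3.8).

For (iii), by (3.8) and scaling we may assume $\|q_n\|=1$ and $X=\|q_{n+1}\|\le1$. Put $\Delta=\|\rho q_n+q_{n+1}\|^2$. By (4.1), it suffices to prove $\alpha X^2-\Delta\le\ell$. This is clear if $X^2\le|\rho|$.

Otherwise write $X^2=(1-t)|\rho|+t$ with $t\in(0,1]$. We claim that $\Delta\ge\gamma_n^2t$. If $\rho\le0$, then

$$\Delta\ge(X-|\rho|)^2=\gamma_n^2t+|\rho|(1-X)^2.$$

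If $\rho>0$, then (3.7) reads $\rho+(1-\rho)\langle q_n,q_{n+1}\rangle\ge X^2$. Hence $\langle q_n,q_{n+1}\rangle\ge t$, and $\Delta\ge\rho^2+2\rho t+X^2\ge\gamma_n^2t$. This proves the claim. Therefore

$$\alpha X^2-\Delta\le(1-t)|\rho|\alpha+t(\alpha-\gamma_n^2)\le\ell.\qquad\square$$

When a factor is small, we also need to compare the two iterates on either side of it.

**Lemma 4.2.** *If $\gamma_n\ge2>\gamma_{n+1}$ and $0\le w\le c_{n+1}$, then*

$$V_n\Big(\frac{\rho_n^2}{1+w}\Big)\ge V_{n+2}\big(\exp(c_{n+1}-w)\big).$$

*Proof.* Write $\rho=\rho_n\ge1$, $a=\gamma_{n+1}$, $c=a(2-a)$ and $\chi=c-w\in[0,1]$.

*Case 1: $a^2\ge3/4$ or $w\ge a$.* Put $\alpha=\exp(\chi)-1$. If $w\ge a$, then $\chi\le a$. Under either hypothesis, it follows that

$$\alpha-\chi\le\tfrac34\chi^2\le a^2.$$

Also, $|1-a|=\sqrt{1-c}\le1-\chi/2$ and $\alpha\le\chi/(1-\chi/2)$, so $|1-a|\alpha\le\chi$. Lemma 4.1(iii) with $\ell=\chi$ gives $V_{n+1}(1-w)\ge V_{n+2}(\exp\chi)$. Lemma 4.1(i) with $z=1+w$ finishes this case.

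*Case 2: $a^2<3/4$ and $w<a$.* Put

$$q=q_{n+2},\qquad b=q_{n+1}-q,\qquad\delta=y_n-y_{n+2},\qquad z=(1+a)q+ab.$$

Then $\rho q_n=\delta-z$. Applying (3.7) to the pairs $(n,n+2)$ and $(n+1,n+2)$ gives

$$\langle\delta-z-\rho q,\delta\rangle\ge0,\qquad a\langle q,b\rangle\ge(1-a)\|b\|^2. \tag{4.2}$$

Let $t=2(a-w)/(\rho+1+a)$. Then $0<t<2/3$ and $2+2w+t\rho=(2-t)(1+a)$. By (2.1) and (4.2),

$$\begin{aligned}2(1+w)(h_n-h_{n+2})+\rho^2\|q_n\|^2&\ge2(1+w)\langle q,\delta\rangle+\|\delta-z\|^2-t\langle\delta-z-\rho q,\delta\rangle\\&=(1-t)\|\delta\|^2-(2-t)a\langle b,\delta\rangle+\|z\|^2\\&\ge\|z\|^2-\tfrac43a^2\|b\|^2\\&\ge(1+a)^2\|q\|^2+\big(2-\tfrac73a^2\big)\|b\|^2\\&\ge(1+a)^2\|q\|^2.\end{aligned}$$

The third line uses $(2-t)^2/(4-4t)\le4/3$, and the fourth uses the second inequality in (4.2). Divide by $1+w$. Since $2\log(1+a)\ge2a-a^2=c$, we have $(1+a)^2/(1+w)\ge\exp(c-w)$, and the claim follows. □

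**Lemma 4.3.** *Let $U,U'\ge0$ and $U'\le U+\sum_{n=m}^{m'-1}c_n$. Suppose that the block $(\gamma_m,\dots,\gamma_{m'-1})$ is of one of two types:*

*(I) It consists of a single factor not exceeding 2.*

*(II) Its second factor is less than 2, all its other factors are at least 2, and $U'\le\sum_{n=m+1}^{m'-1}c_n$.*

*Then $V_m(1+U)\ge V_{m'}(1+U')$.*

*Proof.* For type I, we have $1+U\ge\rho_m^2+U'$. Apply Lemma 4.1(iii) with $\ell=\alpha=U'$, or Lemma 4.1(ii) if $\gamma_m=2$.

For type II, put $w=\sum_{n=m+1}^{m'-1}c_n-U'$, which lies in $[0,c_{m+1}]$. Then

$$\rho_m^2=1-c_m\le1+U+w\le(1+U)(1+w).$$

Since $1+x\le\exp x$, we also have

$$(1+U')\prod_{n=m+2}^{m'-1}\rho_n^2\le\exp(c_{m+1}-w).$$

Apply Lemma 4.2 to the first two factors and Lemma 4.1(ii) to each remaining factor. □

**Theorem 4.1.** *Let $\psi>1$, $\gamma>0$ and $\sigma\in[0,1]\cap\mathbb Q$. The schedule of Algorithm 4.1 is admissible if and only if (1.6) holds. In that case there is $\mu_0=\mu_0(\gamma,\psi,\sigma)>0$ such that, under Assumption 3.1 and for $\mu\le\mu_0$, the sequences $\{u_n\}$ and $\{v_n\}$ converge weakly to the same solution. They converge R-linearly if $A$ is also strongly pseudo-monotone.*

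*Proof.* Put $a=(1-1/\psi)\gamma$. Then

$$\bar c=\sigma a(2-a)+(1-\sigma)\gamma(2-\gamma),$$

and $\bar c>0$ is equivalent to (1.6). Necessity follows from Theorem 3.3.

Assume $\bar c>0$. Since $u_{n+1}=v_n-\gamma q_n$, Theorems 3.1 and 3.2 and their proofs give all the remaining assertions once some shift of the schedule is shown to be descending. If no factor exceeds 2, blocks of type I give $V_0(1)\ge V_p(1+p\bar c)$.

Otherwise $0<\sigma<1$ and $a<2<\gamma$. Let $f_n$ be the fractional part of $n\sigma$. Step $n$ is averaged exactly when $f_n\ge1-\sigma$. Define

$$U_n=\frac{\gamma(\gamma-2)}\sigma\big(\max\{\sigma,1-\sigma\}-f_n\big),\qquad\kappa=\frac{\bar c}{\sigma}.$$

The sequence $\{U_n\}$ is periodic. At an unaveraged step, $f_{n+1}=f_n+\sigma$ and $U_{n+1}=U_n+c_n$. At an averaged step, $f_{n+1}=f_n+\sigma-1<\sigma$ and $U_{n+1}=U_n+c_n-\kappa$. We cut the schedule into blocks as follows.

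If $\sigma\ge1/2$, cut after each averaged step. Then $U_n>0$ at every cut. If step $m$ is unaveraged, then $f_{m+1}\ge\sigma\ge1-\sigma$. Hence step $m+1$ is averaged and $U_{m+1}\le0$. The blocks are $(a)$ and $(\gamma,a)$.

If $\sigma<1/2$, no two consecutive steps are averaged. Cut before each step $m$ for which step $m+1$ is averaged. Then $f_m<1-\sigma\le f_{m+1}$, so $U_m>0\ge U_{m+1}$. Each block consists of $(\gamma,a)$ followed by zero or more factors $\gamma$.

In both cases, the block between consecutive cuts $m<m'$ contains exactly one averaged step. Therefore

$$U_{m'}+\kappa=U_m+\sum_{n=m}^{m'-1}c_n.$$

If the block begins with $\gamma$, the right side equals $U_{m+1}+\sum_{n=m+1}^{m'-1}c_n$, where $U_{m+1}\le0$. Thus Lemma 4.3 applies to every block and gives

$$V_m(1+U_m)\ge V_{m'}(1+U_{m'}+\kappa).$$

Combining these inequalities over one period that starts at a cut proves (3.6) for the shifted schedule. □

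**Remark 4.2.** *Condition (1.6) can be written as $\sigma(a-1)^2+(1-\sigma)(\gamma-1)^2<1$. Every positive frequency gives $\gamma^*>2$. For $0<\sigma<1$, the largest threshold over all $\psi$ is $1+1/\sqrt{1-\sigma}$. When $\psi$ is the golden ratio, the thresholds for $\sigma=1/2$, $3/4$ and $1$ are approximately $2.41$, $2.99$ and $5.24$.*

**Theorem 4.2.** *Let $\gamma_0,\dots,\gamma_{p-1}>0$, and put $\kappa=\sum_{n=0}^{p-1}\gamma_n(2-\gamma_n)$.*

*(a) Some permutation of these numbers generates an admissible schedule if and only if $\kappa>0$.*

*(b) If $\kappa>0$ and $p\le4$, every permutation does.*

*Theorem 3.2 applies to the schedules constructed for (a) and to all those in (b).*

*Proof.* (a) Necessity follows from Theorem 3.3. Let $\kappa>0$ and write $c(x)=x(2-x)$. We fill the period with blocks from right to left. Let $U'$ be the sum of $c$ over the factors not yet placed. Initially $U'=\kappa$, and the construction keeps $U'\ge0$.

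If an unplaced factor $a\le2$ satisfies $c(a)\le U'$, place the block $(a)$.

Otherwise choose any unplaced factor $a\le2$. One exists because $U'\ge0$. Then $c(a)>U'$, so $a<2$. List the unplaced factors greater than 2 as $b_1,b_2,\dots$. By the definition of $U'$, we have $c(a)+\sum_jc(b_j)\le U'$. Let $l\ge1$ be the first index with

$$c(a)+\sum_{j=1}^lc(b_j)\le U',$$

and place the block $(b_l,a,b_1,\dots,b_{l-1})$. It is of type II by the minimality of $l$.

In either case, let $U$ be $U'$ minus the sum of $c$ over the new block. Then $U\ge0$, Lemma 4.3 applies, and $U$ becomes the next value of $U'$. When all factors have been placed, this value is zero. Combining the block inequalities gives

$$V_0(1)\ge V_p(1+\kappa). \tag{4.3}$$

So the schedule is descending, and Theorem 3.1 applies.

(b) Periods 1 and 2 can be regarded as period 4, so let $p\in\{3,4\}$. Since $\sum\rho_n^2<p$, we can choose $m_n>|\rho_n|$ with $\sum m_n^2<p$. Let $J$ be the symmetric $p\times p$ matrix with $J_{n,n+1}=J_{n+1,n}=m_n$, where indices are taken modulo $p$, and with all other entries zero. Let $\Lambda$ be its Perron eigenvalue and $(\pi_n)$ a positive eigenvector.

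If $p=3$, then $\operatorname{tr}J=0$ gives $\frac32\Lambda^2\le\operatorname{tr}J^2<6$. If $p=4$, the spectrum is symmetric about zero, so $2\Lambda^2\le\operatorname{tr}J^2<8$. In both cases $\Lambda<2$.

Put $W_n=m_n\pi_{n+1}/\pi_n$ and $z_n=m_n\pi_n/\pi_{n+1}$. Then $W_n\ge\rho_n^2/z_n$ and $z_n+W_{n+1}=\Lambda$. Lemma 4.1(i) gives $V_n(W_n)\ge V_{n+1}(W_{n+1}+2-\Lambda)$. Hence the schedule is descending, and Theorem 3.1 applies again. □

**Remark 4.3.** *Every convex function $f$ with 1-Lipschitz gradient is the Moreau envelope of a convex function [15]. For the iteration $x_{n+1}=x_n-\gamma_n\nabla f(x_n)$, the gradients therefore form a chain with $V_n(1)=2f(x_n)$. Thus (4.3) is also a rearranged descent lemma. Any positive step-sizes with $\sum\gamma_n(2-\gamma_n)>0$ have an order, independent of $f$, in which*

$$f(x_p)\le f(x_0)-\frac12\Big(\sum_{n=0}^{p-1}\gamma_n(2-\gamma_n)\Big)\|\nabla f(x_p)\|^2.$$

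## 5. Examples

The first example shows that the positions of the averaged steps matter. The second shows why (1.5) has to be modified.

**Example 5.1.** In $\mathbb R^2$, let $A\equiv(3,7)$ and

$$C=\operatorname{conv}\{(0,0),(-21,1),(75,301)\}+\mathbb R_+(1,0).$$

Then (1.1) is a linear program with the unique solution $(-21,1)$. Take $\lambda_0=\xi_n=1$ and $\tau_n=0$. For every $\mu$, we have $\lambda_n\equiv1$ and $q_n=v_n-\bar u_n$.

Let $\gamma=8$ and $\psi=8/7$, so that averaged steps have factor 1. In each period, take 5 unaveraged steps followed by 248 averaged ones. Then $\sum c_n=248-5\cdot48=8>0$. Table 1 lists the orbit of $v_0=(3,0)$.

**Table 1.** The orbit in Example 5.1.

| $n$ | $\gamma_n$ | $v_n$ | $\bar u_n$ | $v_n-Av_n-\bar u_n$ |
|---|---|---|---|---|
| 0 | 8 | $(3,0)$ | $(0,0)$ | $(0,-7)$ |
| 1 | 8 | $(-21,0)$ | $(-21,1)$ | $(-3,-8)$ |
| 2 | 8 | $(-21,8)$ | $(-21,1)$ | $(-3,0)$ |
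| 3 | 8 | $(-21,-48)$ | $(-21,1)$ | $(-3,-56)$ |
| 4 | 8 | $(-21,344)$ | $(75,301)$ | $(-99,36)$ |
| $5,\dots,252$ | 1 | $(762-3n,0)$ | $(759-3n,0)$ | $(0,-7)$ |

Each vector in the last column has nonpositive inner product with $(1,0)$ and with $z-\bar u_n$ for all three vertices $z$. This verifies the projections. Since $v_{253}=v_0$, the method cycles.

If the same steps are spread as in Algorithm 4.1, with $\sigma=248/253$, then Theorem 4.1 gives convergence on this problem from every starting point.

**Example 5.2.** Consider any schedule with some $\gamma_k>2$, any $\mu\in(0,1)$, and any $\{\xi_n\},\{\tau_n\}$ as in Assumption 3.1. We construct a problem satisfying that assumption on which the method diverges when (3.1) is replaced by (1.5).

For $(t_0,\dots,t_{p-1})\in(0,\mu)^p$, extended periodically, define $v_n$ and $\bar u_n$ for $n\in\mathbb Z$ by (3.16) and $v_0=1$. Put $\zeta=v_p$. The set of parameters with $|\zeta|>1$ is open. It is nonempty, because we may fix $t_k$ and make the other $t_j$ small.

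For almost every parameter, all the points $v_n,\bar u_n$ are distinct. Indeed, $v_n\ne\bar u_n$, and every other coincidence is a rational equation in the $t_j$. None of these equations is an identity: when all $t_j$ equal a complex variable $t$, both $v_n$ and $\bar u_n$ have order exactly $-n$ at $t=\mathrm i$. Fix a parameter for which the points are distinct and $|\zeta|>1$.

Since $t_n<\mu$, the intermediate value theorem gives $t_n'>t_n$ with

$$|t_n-t_n'(1-\mathrm it_n)|=\mu t_n.$$

The points $v_n,\bar u_n$ with $0\le n<p$ have distinct images in the compact torus $(\mathbb C\setminus\{0\})/\zeta^{\mathbb Z}$. Choose a smooth positive function $\Phi$ on this torus with $\Phi(v_n)=t_n$ and $\Phi(\bar u_n)=t_n'$, and define $A$ by (3.15). Since $A(\zeta x)=\zeta Ax$, the derivative of $A$ is bounded on $\mathbb C\setminus\{0\}$. Hence $A$ is Lipschitz.

Start with $\lambda_0=1$. By the choice of $t_n'$, the quotient in (1.5) equals 1 at every step. So $\lambda_n\equiv1$, the method follows (3.16), and $|v_{jp}|=|\zeta|^j\to\infty$.

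## 6. Conclusions

Under Assumption 3.1, with the rule (3.1) and a small safety parameter independent of the problem, the exact relaxation threshold for evenly spread golden ratio averaging at rational frequency $\sigma$ is $\gamma^*(\psi,\sigma)$. In the same setting, a finite list of positive factors can be put in an order that converges on every problem exactly when $\sum\gamma_n(2-\gamma_n)>0$. The proof separates the local behavior of the method, which is that of convex minimization, from a slowly varying drift, which is affected only by the mean of $\gamma_n(2-\gamma_n)$.

We have not determined the best value of $\mu_0$ or treated irrational frequencies. The least period at which the order matters also remains open. By Theorem 4.2(b) and Example 5.1, it lies between 5 and 253.

## References

1. B. S. He, A class of projection and contraction methods for monotone variational inequalities, *Appl. Math. Optim.*, **35** (1997), 69–76.
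2. M. V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities, *SIAM J. Control Optim.*, **34** (1996), 1814–1830.
3. X. J. Cai, G. Y. Gu, B. S. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, *Comput. Optim. Appl.*, **57** (2014), 339–363.
4. Y. Shehu, O. S. Iyiola, Projection methods with alternating inertial steps for variational inequalities: Weak and linear convergence, *Appl. Numer. Math.*, **157** (2020), 315–337.
5. C. Zhang, Z. Chu, New extrapolation projection contraction algorithms based on the golden ratio for pseudo-monotone variational inequalities, *AIMS Mathematics*, **8** (2023), 23291–23312.
6. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
7. F. Iutzeler, J. M. Hendrickx, A generic online acceleration scheme for optimization algorithms via relaxation and inertia, arXiv:1603.05398.
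8. P. L. Combettes, J. I. Madariaga, A geometric framework for stochastic iterations, arXiv:2504.02761.
9. A. Cegielski, S. Reich, R. Zalas, Regularity of the product of two relaxed cutters with relaxation parameters beyond two, arXiv:2502.06642.
10. M. Santamaria, Sharp convergence of extended Douglas–Rachford splitting with variable relaxation, arXiv:2611.29137.
11. B. Grimmer, Provably faster gradient descent via long steps, arXiv:2307.06324.
12. J. M. Altschuler, P. A. Parrilo, Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule, arXiv:2309.07879.
13. B. Grimmer, K. Shu, A. L. Wang, Composing optimized stepsize schedules for gradient descent, arXiv:2410.16249.
14. B. Wang, S. Ma, J. Yang, D. Zhou, Relaxed proximal point algorithm: Tight complexity bounds and acceleration without momentum, arXiv:2410.08890.
15. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Cham: Springer, 2017.
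16. M. O. Osilike, S. C. Aniagbosor, Weak and strong convergence theorems for fixed points of asymptotically nonexpansive mappings, *Math. Comput. Modell.*, **32** (2000), 1181–1191.
17. R. T. Rockafellar, Characterization of the subdifferentials of convex functions, *Pacific J. Math.*, **17** (1966), 497–510.
18. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.*, **161** (2017), 307–345.
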